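# Nearly tight memory bounds for state estimation in strongly periodically detectable and strongly periodically D-detectable discrete-event systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Strong periodic detectability (SPD) of an $n$-state automaton can be verified on pairs of states, without assuming deadlock-freeness or divergence-freeness. We determine how far this extends to estimators, which must actually name the current state again and again.

Every SPD automaton has a deterministic estimator with at most $n3^{n/3}$ states. In the worst case $\Omega(3^{n/3})$ states are needed, and $3^{n/3-o(n)}$ are needed already with 15 labels.

If the automaton is divergence-free and its detector, taken on all pairs of states, has no cycle of pairs, then a zero-error randomized estimator needs only $n^2$ states. For this class, with unrestricted alphabets and $\mu$ bits of memory, $4\log_2n\le\mu\le n/32$, the optimal worst-case expected wait lies between $2^{\Omega(n^2/\mu)}$ and $2^{O(n^2\log\mu/\mu)}$. One unobservable self-loop can raise the randomized bound back to $\Omega(3^{n/3})$ states. For strong periodic D-detectability, even randomized estimators may need $\Omega(2^n/\sqrt n)$ states.

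## 1 Introduction

### 1.1 Background

A discrete-event system modeled by a finite-state automaton (FSA) is *strongly periodically detectable* (SPD) if, along every infinite run, the observed labels reveal the current state at intervals of bounded length [1]. *Strong periodic D-detectability* (SPDD) asks only that specified pairs of states be told apart at such intervals [2].

Zhang [3] proved that, for all FSAs, SPD can be verified in $\mathsf{NL}$ and SPDD in $\mathsf{PSPACE}$. The proofs show that for SPD the exponential *observer* can be replaced by a structure on pairs of states, either the *detector* or an extended *self-composition*. They also show that the customary assumptions of deadlock-freeness and divergence-freeness can be dropped at no cost.

The two complexity classes cannot be lowered, because matching hardness results are known [4, 5]. We ask instead how far the two simplifications extend. Detectability is verified so that a device reading the labels can later determine the state. Can pairs replace the observer in that device too? Are the assumptions still free to drop?

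### 1.2 Literature review on verification and memory in FSAs

**Results on verification** Shu, Lin and Ying [1] verified SPD with the observer, and Shu and Lin [2] introduced the polynomial-size detector. Under Assumption 1 below, verifying SPD is $\mathsf{NL}$-complete [4] and verifying SPDD is $\mathsf{PSPACE}$-complete [5]. Zhang [3] removed the assumption by lifting observer transitions backward to the detector and treating unobservable cycles separately. Our Propositions 3.1 and 3.2 adapt these ideas.

**Results on memory** For determining the state periodically, we know of no earlier bound other than the $2^n$ states of the observer. The closest work is by Jirásková and Pighizzini [6] on self-verifying automata, and by Moreira, Pighizzini and Reis [7] on automata with "don't care" inputs. They determinize with $\Theta(3^{n/3})$ states, using the maximal cliques of a compatibility graph and the Moon–Moser bound [8].

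We borrow the clique idea, but their construction does not solve our problem. When the initial state is unknown, all states occur in one estimate, so the only maximal clique is the whole state set. Our lower bounds must also respect SPD and defeat a device that chooses when to answer.

Exponential memory bounds are known for active diagnosis [9], and exponential savings from zero-error randomization are known for promise problems [10]. Proposition 3.6 uses the standard information argument for the index problem; see, e.g., [11].

### 1.3 Contribution of the paper

Call an FSA *recoverable* if its detector, taken on all pairs of states, has no cycle of pairs. Every SPD FSA with a completely unknown initial state is recoverable and divergence-free. Our results are the following.

1. Every SPD FSA has a deterministic estimator with at most $n3^{n/3}$ states (Theorem 3.4). With unrestricted alphabets this is optimal up to a factor $O(n)$, and the base $3^{1/3}$ is optimal with 15 labels (Theorem 3.7). An exponential lower bound persists when each label acts as a partial function (Theorem 3.8).
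2. Recoverable divergence-free FSAs have zero-error randomized estimators with $n^2$ states, and this order is optimal (Theorem 3.9, Example 3.10). For this class, unrestricted alphabets and $4\log_2n\le\mu\le n/32$, we determine the logarithm of the optimal worst-case wait with $\mu$ bits up to a factor $O(\log\mu)$ (Theorems 3.9 and 3.11).
3. Divergence-freeness cannot be dropped from item 2. One unobservable self-loop can force $\Omega(3^{n/3})$ states (Theorem 3.12).
4. For SPDD the observer is optimal up to a factor $O(\sqrt n)$, even against randomized estimators (Theorem 3.13).

The upper bounds for SPD use a topological order of the detector. An estimator may forget anything, provided that it keeps the progress it has made in this order. Table 1 collects the bounds. Section 2 fixes notation, Section 3 contains the results and proofs, and Section 4 concludes.

| FSAs with at most $n$ states | deterministic | randomized |
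|---|---|---|
| SPD | $3^{n/3}$ † | $3^{n/3}$ † |
| SPD and recoverable | $3^{n/3}$ † | $3^{n/3}$ † |
| recoverable and divergence-free | $3^{n/3}$ † | $\Theta(n^2)$ |
| recoverable, divergence-free and label-deterministic | $2^{\Theta(n)}$ | $\Theta(n^2)$ |
| SPDD | $2^n$ † | $2^n$ † |

Table 1: Worst-case number of estimator states, with unrestricted alphabets. Entries marked † are exact up to a factor $O(n)$.

## 2 Preliminaries

We write $[i,j]$ for the integers from $i$ to $j$, $\epsilon$ for the empty word, and $\sqsubset$ for the prefix relation. A *pair* is a two-element set.

An FSA is a tuple $\mathcal S=(X,T,X_0,\delta,\Sigma,\ell)$. It has $n=|X|\ge2$ states, a finite event set $T$, initial states $X_0\ne\emptyset$, transitions $\delta\subset X\times T\times X$, a finite label set $\Sigma$, and a labeling $\ell:T\to\Sigma\cup\{\epsilon\}$. Events labeled $\epsilon$ are *unobservable*. The set of infinite event sequences generated from $X_0$ is $L^\omega(\mathcal S)$.

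For $K\subset X$ and $a\in\Sigma$, let $\Delta(K,a)$ be the set of states reached from $K$ by one transition labeled $a$ followed by any number of unobservable transitions. Extend $\Delta$ to label words, and write $\Delta(x,w)$ for $\Delta(\{x\},w)$. Let $\mathcal M(\epsilon)$ be the unobservable reach of $X_0$. The *estimate* after $w$ is $\mathcal M(w)=\Delta(\mathcal M(\epsilon),w)$.

The FSA is *label-deterministic* if $|\Delta(x,a)|\le1$ for all $x$ and $a$. A state is *divergent* if an infinite unobservable run starts from it.

**Assumption 1.** (A) $\mathcal S$ is *deadlock-free*: every reachable state has an outgoing transition. (B) $\mathcal S$ is *divergence-free*: no reachable state is divergent.

This assumption is used only where stated. In our constructions, events are identified with their labels and unlisted transitions are absent.

## 3 Main results

### 3.1 Preliminary results

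When SPD is considered, a set $K\subset X$ is *resolved* if $|K|\le1$. When SPDD with respect to $T_{\rm spec}\subset X\times X$ is considered, $K$ is resolved if $(K\times K)\cap T_{\rm spec}=\emptyset$. Our results use the second meaning only in Section 3.4.

**Definition 1** (SPD and SPDD [2, 3]). An FSA is SPD (resp., SPDD) if there is an integer $k$ with the following property. For all $s\in L^\omega(\mathcal S)$ and $s'\sqsubset s$, there is $s''$ such that $s's''\sqsubset s$, $|\ell(s'')|<k$, and $\mathcal M(\ell(s's''))$ is resolved.

**Definition 2** (estimator). An *estimator* consists of a finite set $E$ of *memory states*, an initial memory state $e_0$, and a distribution of the next memory state for each $e\in E$ and $a\in\Sigma$. It is *deterministic* if all these distributions are point masses. The *knowledge* at $e$ is
$$\mathcal K(e)=\bigcup\{\mathcal M(w): w\text{ leads from }e_0\text{ to }e\text{ with positive probability}\},$$
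and $e$ is *conclusive* if $\mathcal K(e)$ is resolved.

The estimator is *valid* if, for all $s\in L^\omega(\mathcal S)$ and $s'\sqsubset s$, with probability one there is $s''$ such that $s's''\sqsubset s$ and the memory state after $\ell(s's'')$ is conclusive. Its *wait* is the supremum, over $s$ and $s'$, of the expectation of the least such $|\ell(s'')|$.

Conclusive memory states are those at which an answer can be given with no possibility of error. The run $s$ is fixed independently of the random choices. We count memory states, not the size of the transition table. The observer of an SPD or SPDD FSA is a valid deterministic estimator with at most $2^n$ states.

Whenever an estimator can move from $e$ to $e'$ on a word $w$, the definition gives
$$\mathcal K(e')\supset\Delta(\mathcal K(e),w).\tag{1}$$

The *pair graph* has all pairs of states as vertices, and an edge $p\xrightarrow{a}p'$ whenever $p'\subset\Delta(p,a)$. These are the detector's transitions between pairs, whether reachable or not. A pair is *confusable* if it is contained in some estimate.

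**Definition 3.** An FSA is *recoverable* if its pair graph is acyclic.

**Proposition 3.1.** Let $|K|\ge2$, $x\in K$, $x'\in\Delta(x,a)$ and $y'\in\Delta(K,a)\setminus\{x'\}$. Then $\{x,y\}\xrightarrow{a}\{x',y'\}$ for some $y\in K\setminus\{x\}$. In particular, every pair in $\Delta(K,a)$ has a predecessor contained in $K$.

*Proof.* If $y'\in\Delta(x,a)$, any $y\in K\setminus\{x\}$ works. Otherwise choose $y\in K$ with $y'\in\Delta(y,a)$. ∎

The first case in this proof is the one for which [3] adds $\varepsilon$-transitions to the self-composition.

**Proposition 3.2.** The following hold for every FSA $\mathcal S$.

(i) If $\mathcal S$ is SPD, then no confusable pair lies on a cycle of the pair graph or contains a divergent state.

(ii) $\mathcal S$ is recoverable if and only if every infinite label word has a prefix $w$ with $|\Delta(X,w)|\le1$.

(iii) If $\mathcal S$ is recoverable and no confusable pair contains a divergent state, then $\mathcal S$ is SPD.

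*Proof.* (i) Let $p\subset\mathcal M(w)$ be a pair. If $p$ lies on a cycle labeled $v$, then all estimates along $wv^\omega$ from $w$ onward are unresolved. By König's lemma, some infinite run has this observation. If $p$ contains a divergent state, some infinite run has the finite observation $w$. Both cases contradict SPD.

(ii) A cycle labeled $v$ gives a word $v^\omega$ with no such prefix. Conversely, consider $k$ consecutive unresolved sets, each obtained from the previous one by $\Delta$. Applying Proposition 3.1 backward gives a path through $k$ pairs. In an acyclic pair graph this forces $k\le\binom n2$.

(iii) As just shown, at most $\binom n2$ consecutive estimates are unresolved. If an infinite run has a finite observation, its last estimate contains a divergent state and is therefore a singleton. ∎

Thus recoverable divergence-free FSAs are SPD. When $X_0=X$, every pair is confusable, and the converse holds as well.

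**Proposition 3.3** ([8]). A graph on $k$ vertices has at most $3^{k/3}$ maximal independent sets.

### 3.2 Deterministic estimators for strong periodic detectability

We first show that the detector yields an estimator exponentially smaller than the $2^n$ bound, without Assumption 1.

**Theorem 3.4.** Every SPD FSA has a valid deterministic estimator with at most $n3^{n/3}$ states and wait at most $\binom n2$.

*Proof.* Call a nonempty set $K$ a *clique* if any two of its elements, equal or not, lie in a common estimate. If $K$ is a clique, then $\Delta(K,a)$ is a clique or is empty.

By (i), the confusable pairs can be listed as $p_1,\dots,p_J$ so that every edge between them increases the index. Let $G_i$ be the undirected graph on $X$ whose edges are the non-confusable pairs together with $p_1,\dots,p_i$.

For a clique $K$ with $|K|\ge2$, let $i(K)$ be the least $i$ with $p_i\subset K$. Then $K$ is independent in $G_{i(K)-1}$. Fix a maximal independent set $\widehat K\supset K$ of that graph. The set $\widehat K$ is a clique, and $i(\widehat K)=i(K)$. For a singleton put $\widehat K=K$.

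The memory states are the sets $\widehat K$. The estimator starts at $\widehat{\mathcal M(\epsilon)}$ and moves on $a$ from $K$ to $\widehat{\Delta(K,a)}$. The move is arbitrary if $\Delta(K,a)=\emptyset$. The memory state always contains the estimate, so singletons are conclusive.

By Proposition 3.1, $i(K)$ increases in every move between non-singletons. Hence at most $J$ consecutive memory states are non-singletons. On an infinite run with a finite observation, the last memory state is a clique containing a divergent state, so it is a singleton by (i). The estimator is therefore valid, with wait at most $J$.

It remains to count. Let $p_i=\{x,y\}$, and let $d_i$ be the larger of the degrees of $x$ and $y$ in $G_{i-1}$. Delete $x$, $y$ and their neighbors, and apply Proposition 3.3. This shows that at most $3^{(n-2-d_i)/3}$ maximal independent sets of $G_{i-1}$ contain $p_i$.

The degree of a vertex rises each time a pair containing it is added. Counting each pair at both endpoints gives
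$$\sum_{i=1}^J3^{(n-2-d_i)/3}\le 3^{(n-2)/3}\cdot\frac n2\sum_{d\ge0}3^{-d/3}<0.8\,n3^{n/3}.$$
Adding the $n$ singletons proves the bound for $n\ge5$. For $n\le4$, use $2^n-1\le n3^{n/3}$. ∎

The lower bounds use FSAs that store a ternary word and later test one of its letters.

**Definition 4.** An *$N$-store* is a recoverable FSA with no unobservable events in which every state has an outgoing transition. It has distinct states $z_0,z_1$ and nonempty label words $W_u$ and $V_{i,c}$, for $u\in\{0,1,2\}^N$, $i\in[1,N]$ and $c\in\{0,1,2\}$, such that:

(iv) $|\Delta(z_0,w)|\ge2$ for every nonempty $w\sqsubset W_u$;

(v) $\Delta(z_0,W_uV_{i,c})$ equals $\{z_0\}$ if $u_i=c$, and $\{z_1\}$ otherwise;

(vi) for every $w$, if $z_0\in\Delta(z_0,w)$ then $\Delta(z_0,w)=\{z_0\}$.

**Proposition 3.5.** For $n\ge8$ there is an $N$-store with at most $n$ states and $N=\lfloor(n-2)/3\rfloor$. For all large $n$ there is an $N$-store with at most $n$ states, 15 labels, and $N=n/3-O(\sqrt{n\log n})$.

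*Proof.* Both stores contain $z_0$, $z_1$ and the *cells* $(i,c)\in[1,N]\times\{0,1,2\}$.

The first store, $\mathcal A_N$, has no other states, and each $W_u$ and $V_{i,c}$ is a single label. The label $W_u$ sends each of $z_0,z_1$ to all cells $(i,u_i)$. The label $V_{i,c}$ sends $(i,c)$ to $z_0$, and the other two cells of index $i$ to $z_1$. Conditions (iv)–(vi) are immediate. Starting from $X$, every word reaches a set of size at most one within three labels. Thus $\mathcal A_N$ is recoverable by (ii).

For the second store, take $2\le Q\le2^b$, $F=(b+1)Q$ and $N=QF$. Add *feeders* $f_1,\dots,f_F$ and *heads* $g_{j,t}$ for $j\in[0,Q-1]$ and $t\in[0,b]$. This gives $3N+2F+2$ states. Let $\langle j\rangle$ be the $b$-bit expansion of $j$.

There are twelve *shift labels* $(c,d)\in\{0,1,2\}\times\{0,1,\circ,\bullet\}$. The label $(c,d)$ acts as follows.

- It sends $(i,c')$ to $(i+1,c')$ for $i<N$, $f_j$ to $f_{j+1}$ for $j<F$, and $f_F$ to $(1,c)$.
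- It sends $g_{j,t}$ to $g_{j,t+1}$ if $t<b$ and $d$ is bit $t+1$ of $\langle j\rangle$.
- If $d=\circ$, it sends $g_{j,b}$ to $g_{j,0}$.
- If $d=\bullet$, it sends each of $z_0,z_1$ to $g_{0,0}$ and to all feeders. For $j<Q-1$, it also sends $g_{j,b}$ to $g_{j+1,0}$ and to all feeders.

There are also three *read labels*. The label $r_c$ sends $(N,c)$ to $z_0$, and the other two cells of index $N$ to $z_1$.

Let $W_u$ be $(0,\bullet)$ followed by $N$ shift labels. Their first components are $u_N,\dots,u_1$. Their second components spell the blocks $(\langle j\rangle\circ)^{Q-1}\langle j\rangle\bullet$ for $j=0,\dots,Q-1$. Each block has length $F$ and starts with all feeders present, so each of its labels creates one cell. Hence (iv) holds, and $\Delta(z_0,W_u)=\{(i,u_i):i\in[1,N]\}$. Taking $V_{i,c}=(0,0)^{N-i}r_c$ gives (v).

A set reached from a subset of $\{z_0,z_1\}$ never contains two cells of the same index. The next read label therefore leaves at most one state. Only read labels enter $z_0$, so (vi) follows. This also verifies the condition in (ii) for words with at least two read labels.

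Any other infinite word eventually consists of shift labels. Each $\bullet$ then increases $j$ for all surviving heads, so the feeders are refilled only finitely often. Eventually only heads remain. Within $b+1$ further labels, either they all disappear, or a symbol $\circ$ or $\bullet$ puts all survivors at $t=0$. The next $b$ labels leave at most one head. Thus this store is recoverable too.

Finally, take $b=\lceil\log_2n\rceil$ and the largest $Q$ with $3N+2F+2\le n$. Then $n-3N=O(bQ)=O(\sqrt{n\log n})$. ∎

**Proposition 3.6.** Consider any estimator for an $N$-store, and a memory state $e$ with $z_0\in\mathcal K(e)$. Choose $u$ and $i$ uniformly and independently, and run the estimator from $e$ on $W_uV_{i,u_i}$. With probability at least $1-(\log_3|E|)/N$, every memory state entered is inconclusive and the knowledge at the last one contains $z_0$ and $z_1$.

*Proof.* Let $e'$ be the memory state after $W_u$. Let $U(e')$ be the set of all $u'$ for which $W_{u'}$ can lead from $e$ to $e'$. Let $I(e')$ be the set of coordinates on which all members of $U(e')$ agree. With entropies in base 3,
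$$N=H(u)\le H(e')+H(u\mid e')\le\log_3|E|+N-\mathbb E|I(e')|.$$
Since $i$ is independent of $e'$, we get $\Pr[i\in I(e')]\le(\log_3|E|)/N$.

Suppose $i\notin I(e')$, and choose $u'\in U(e')$ with $u'_i\ne u_i$. The memory states entered during $W_u$ are inconclusive by (iv) and (1). After a prefix $v$ of $V_{i,u_i}$, the knowledge contains both $\Delta(z_0,W_uv)$ and $\Delta(z_0,W_{u'}v)$. By (v), the rest of the word takes these sets to $\{z_0\}$ and $\{z_1\}$, respectively. They are therefore nonempty and different, so their union is unresolved. ∎

**Theorem 3.7.** For $n\ge8$ there is an SPD FSA with at most $n$ states and $X_0=X$, satisfying Assumption 1, whose valid deterministic estimators all have at least $3^{\lfloor(n-2)/3\rfloor}$ states. For large $n$, the same holds with 15 labels and the bound $3^{n/3-O(\sqrt{n\log n})}$.

*Proof.* Take a store from Proposition 3.5 with $X_0=X$. It is SPD by (iii). Suppose $|E|<3^N$.

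For every $e$ with $z_0\in\mathcal K(e)$, Proposition 3.6 gives a word $W_uV_{i,u_i}$ on which only inconclusive memory states are entered. This word labels a cycle at $z_0$, and the knowledge at its end again contains $z_0$. Concatenating such words from $e_0$ gives an infinite run on which the estimator is never conclusive. ∎

Stores use nondeterminism to create new uncertainty. In a label-deterministic FSA, a state that is known once stays known. Even there, finding the state for the first time can take exponentially many memory states.

**Theorem 3.8.** For $n=48k$ with $k\ge2$, there is a label-deterministic SPD FSA with $n$ states, 25 labels and $X_0=X$, satisfying Assumption 1, whose valid deterministic estimators all have more than $(3/2)^k$ states.

*Proof.* Let $X=[1,48k]$. For $j\in[1,24]$, the label $a_j$ sends $x$ to $x+1$ if $x<32k$, and to $x+j$ if $32k\le x\le48k-j$. The label $\#$ sends $32k+y$ to $2y$ for $y\in[1,16k]$.

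Assumption 1 holds. Every edge of the pair graph lexicographically increases the distance between the two states, followed by the smaller state. So the FSA is recoverable, and hence SPD.

Suppose $|E|\le(3/2)^k$. Let $\mathcal K(e)$ contain $2Y=\{2y:y\in Y\}$, where $Y\subset[1,16k]$ and $|Y|\ge8k$. Some interval of $2k$ integers contains elements $x_1<\dots<x_k$ of $Y$. Under the labels $a_j$, the state $2x_i$ reaches $32k$ at time $\tau_i=32k-2x_i$.

For $u\in[1,12]^k$, put $j_1=u_1$ and $j_i=13+u_i-u_{i-1}$ for $i\ge2$. Define a word $w_u$ as follows. Apply $a_{j_i}$ at time $\tau_i$, apply $a_1$ at all other times in $[0,\tau_1]$, and finish with $\#$. This word takes $2x_i$ to $2y_i$, where
$$y_i=\tau_1-\tau_i+1+\sum_{l\le i}(j_l-1)=2(x_i-x_1)+12(i-1)+u_i\le16k.$$
These $k\ge2$ runs stay distinct. By (1), every memory state along $w_u$ from $e$ is inconclusive.

At least $12^k/|E|\ge8^k$ of the words $w_u$ lead from $e$ to one memory state $e'$. Suppose $u_i$ takes $n_i$ values among these words. Then $\prod n_i\ge8^k$, so $\sum n_i\ge8k$ by the AM–GM inequality. The ranges of the different $y_i$ are disjoint. Hence there is $Y'\subset[1,16k]$ with $|Y'|\ge8k$ such that each state of $2Y'$ is reached from $2Y$ by one of these words. In particular, $\mathcal K(e')\supset2Y'$.

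Iterate this step from $e_0$ and $Y=[1,16k]$. Choosing predecessors backward through the iterations gives arbitrarily long runs on which the estimator is never conclusive. König's lemma gives an infinite one. ∎

### 3.3 Randomized estimators for strong periodic detectability

With randomization, pairs can replace the observer entirely in recoverable divergence-free FSAs. For $m=1$, the memory states of the next estimator can be identified with states of the self-composition.

**Theorem 3.9.** For every integer $m\ge1$, every recoverable divergence-free FSA has a valid estimator with at most $n^22^{m-1}$ states and wait at most $2n^3(2m)^{3n^2/m}$. If the FSA is also label-deterministic, the wait is at most $2n^3$.

*Proof.* Let $R=n(n-1)$. The pair graph is acyclic, so there is a bijection $\rho$ from ordered pairs of distinct states to $[1,R]$ such that $\rho(x',y')<\rho(x,y)$ whenever $\{x,y\}\to\{x',y'\}$. For $|K|\ge2$ and $x\in K$, put
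$$\rho_K(x)=\max\{\rho(x,y):y\in K\setminus\{x\}\}.$$
This number determines $x$.

For $\emptyset\ne Y\subset K$, the *code* of $(K,Y)$ is the set $e=\{\rho_K(x):x\in Y\}$. It determines $Y$, whose elements we call *pivots*. It also determines the set
$$[e]=\{z\in X:\ \rho(x,z)\le\rho_K(x)\text{ for all }x\in Y\setminus\{z\}\}\supset K.$$

The memory states are the codes contained in an interval of $m$ integers, together with the states $x\in X$. For the latter, $[x]=\{x\}$ and $x$ is the pivot. There are at most $R2^{m-1}+n\le n^22^{m-1}$ memory states. The initial one is the code of $(X,\{x\})$ for any fixed $x$.

On reading $a$ at $e$, let $K=\Delta([e],a)$, and let $Y\subset K$ be the image of the pivots under $\Delta(\cdot,a)$.

1. If $|K|\le1$, move to the element of $K$, or anywhere if $K$ is empty.
2. If $|K|\ge2$ and $Y=\emptyset$, *restart*: move to the code of $(K,\{x\})$ for a uniformly random $x\in K$.
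3. Otherwise list $Y$ as $x_1,x_2,\dots$ by decreasing $\rho_K$. Choose each $j\in[2,|Y|]$ with probability $1/(mj^2)$, and $j=1$ with the remaining probability. Move to the code of $(K,Y_j)$, where $Y_j=\{x\in Y:0\le\rho_K(x_j)-\rho_K(x)<m\}$.

The set $[e]$ always contains the estimate, so the memory states $x\in X$ are conclusive. By Proposition 3.1, when rule 3 is applied at a code $e$,
$$\rho_K(x)<\max e\quad\text{for all }x\in Y.\tag{2}$$
Thus, from any code, rule 1 or rule 2 is applied within $R$ labels.

Fix an infinite run. Its observation is infinite by divergence-freeness. Call its state just before the next observable event the *true state*. A restart makes the true state a pivot with probability at least $1/n$.

Suppose the true state is a pivot of a code $e$. The next true state $x^*$ lies in $Y$, so rule 2 does not apply. We claim that under rule 3 some choice of $j$ keeps $x^*$ as a pivot and has probability at least $(2m)^{-3d/m}$, where $d\ge1$ is the resulting decrease of $\max e$.

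If $x^*\in Y_1$, choose $j=1$. This has probability at least $1-3/(4m)\ge4^{-1/m}\ge(2m)^{-3/m}$.

Otherwise choose $j$ with $x_j=x^*$. By (2), $d\ge\max(j,m)$, so the probability is at least $d^{-3}$. Since $d\ge m$, we have $d\le(2m)^{d/m}$. This proves the claim.

The decreases sum to at most $R$. So once the true state is a pivot, rule 1 is reached within $R$ labels with probability at least $(2m)^{-3R/m}$. In a label-deterministic FSA this probability is one after a correct restart, because there is only one pivot from then on.

Whatever the past, a conclusive memory state is therefore reached within $2R$ labels with probability at least $n^{-1}(2m)^{-3R/m}$. In the label-deterministic case the probability is at least $n^{-1}$. Validity and both bounds on the wait follow. ∎

**Example 3.10.** The order $n^2$ cannot be improved. Let $X=X_0=[1,n]$. For each $x$, let the label $a_x$ fix $x$ and send $y$ to $y+1$ for $x<y<n$. This FSA is label-deterministic and satisfies Assumption 1. It is recoverable, because every edge increases the larger element of a pair.

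On the observation $a_x^\omega$, a valid estimator has a possible path $e_0,\dots,e_\tau$ with $\mathcal K(e_\tau)=\{x\}$. Let $y_t$ be the least element of $\mathcal K(e_t)$ above $x$, or $n+1$ if there is none. Then $y_0=x+1$, $y_\tau=n+1$, and $y_{t+1}\le y_t+1$ by (1).

Hence any two states $x<y$ are consecutive elements of some knowledge set. The gaps between consecutive elements of one set sum to at most $n-1$. Therefore
$$|E|\ge\frac1{n-1}\sum_{x<y}(y-x)=\frac{n(n+1)}6.$$

Next we show that the long wait in Theorem 3.9 is unavoidable.

**Theorem 3.11.** Let $1\le\mu\le n/32$ be an integer. There is an SPD FSA with at most $n$ states, $O(9^\mu n^2)$ labels and $X_0=X$, satisfying Assumption 1, on which every valid estimator with at most $2^\mu$ states has wait at least $2^{n^2/(1024\mu)-1}$.

*Proof.* We attach a clock to $\mathcal A_N$, so that one failure to recall a letter causes a long period of uncertainty. Put
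$$N=2\mu,\qquad C=\lfloor n/(16\mu)\rfloor,\qquad P=2\lfloor n/8\rfloor,\qquad\Lambda=CP.$$
Then $2\le C\le P$ and $\Lambda\ge n^2/(256\mu)$. Clock values $\theta$ are residues modulo $\Lambda$, represented in $[0,\Lambda-1]$. Define
$$\varphi_0(\theta)=\theta\bmod C,\qquad\varphi_1(\theta)=\lfloor\theta/C\rfloor,\qquad\varphi_2(\theta)=(\varphi_0(\theta)+\varphi_1(\theta))\bmod P.$$
Any two of these values determine $\theta$.

The FSA has three parts. Part 0 consists of the states $(x,i)$, where $x$ is a state of $\mathcal A_N$ and $i\in[0,C-1]$. For $k=1,2$, part $k$ consists of $y^k_0,\dots,y^k_{P-1}$. There are $C(3N+2)+2P\le n$ states.

The labels are $(a,\theta)$, where $a$ is a label of $\mathcal A_N$. With $\theta_1=0$ and $\theta_2=\Lambda/2$, the transitions labeled $(a,\theta)$ are:

- $(x,\varphi_0(\theta))\to(x',\varphi_0(\theta+1))$ whenever $x\xrightarrow ax'$ in $\mathcal A_N$ and $x\ne z_1$;
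- $(z_1,\varphi_0(\theta))\to y^k_{\varphi_k(\theta+1)}$ for $k=1,2$;
- $y^k_{\varphi_k(\theta)}\to y^k_{\varphi_k(\theta+1)}$ for $k=1,2$, unless $\theta=\theta_k$.

Each value of $\varphi_1$ and $\varphi_2$ is taken $C\ge2$ times, so Assumption 1 holds.

To check recoverability, follow an infinite word from $X$. After two labels, a state $(z_1,i)$ can be present only as the sole state of part 0, and part 0 is then empty forever afterward. So parts 1 and 2 are entered from part 0 only finitely often, and the collection of occupied parts is eventually constant.

Suppose two parts stay occupied. After a label with clock value $\theta$, they record two of the values $\varphi_k(\theta+1)$. The next clock value must then be $\theta+1$. The clock thus reaches $\theta_1$ and $\theta_2$, which empties parts 1 and 2, a contradiction.

Hence at most one part stays occupied. Parts 1 and 2 each hold at most one state after any label, and part 0 holds at most one state infinitely often, as in $\mathcal A_N$. By (ii) and (iii), the FSA is recoverable and SPD.

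Now consider a random observation. For $r=0,1,\dots$, choose $u$ and $i$ afresh, uniformly and independently, and append $(W_u,2r)(V_{i,u_i},2r+1)$. This observation is generated by a run in part 0 that is at $(z_0,\varphi_0(2r))$ at each time $2r$.

Call time $2r$ *lost* if the knowledge then contains $(z_1,\varphi_0(2r))$. Time 0 is lost. The proof of Proposition 3.6 applies to each appended block, since from $z_0$ the block acts as in $\mathcal A_N$. Conditionally on the past, each later even time is therefore lost with probability at least $1-\mu/N=1/2$.

If time $2r$ is lost, then by (1) the knowledge at time $2r+1$ contains $y^k_{\varphi_k(2r+1)}$ for both $k$. The next $\Lambda/2$ clock values include only one of $\theta_1,\theta_2$, so one of these two runs survives them. Thus the estimator is inconclusive throughout $[2r,2r+\Lambda/2]$.

To be conclusive at time $\tau$, it therefore needs $\tau>\Lambda/2$ and no lost time in $[\tau-\Lambda/2,\tau]$. This interval contains at least $\Lambda/4$ even times, so the probability is at most $q=2^{-\Lambda/4}$. The expected first conclusive time is at least
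$$\sum_{\tau\ge0}\max(0,1-\tau q)\ge\frac1{2q}.$$
The wait is a supremum over runs, so it is at least this average. ∎

**Remark 1.** Let $4\log_2n\le\mu\le n/32$, and take $m=\lfloor\mu/2\rfloor$ in Theorem 3.9. The optimal worst-case wait $\mathcal W(n,\mu)$ of $\mu$-bit estimators for recoverable divergence-free FSAs then satisfies
$$\Omega(n^2/\mu)\le\log\mathcal W(n,\mu)\le O(n^2\log\mu/\mu).$$
The wait is still exponential at $\mu=\lfloor n/32\rfloor$. By Theorem 3.4 it is at most quadratic once $\mu\ge0.53n+\log_2n$.

Theorem 3.9 does not need deadlock-freeness. In contrast with verification, it does need divergence-freeness.

**Theorem 3.12.** Let $n$ and $N$ be as in either part of Proposition 3.5. There is a deadlock-free, recoverable SPD FSA with at most $n$ states, whose only unobservable transition is a self-loop, and whose valid randomized estimators all have at least $3^N$ states. In the second case it has 15 labels. If "probability one" in Definition 2 is weakened to "probability at least $p$", then $3^{pN}$ states are still needed.

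*Proof.* Take an $N$-store with $X_0=\{z_0\}$ and add an unobservable self-loop at $z_0$. This does not change $\Delta$, so the FSA is recoverable and Proposition 3.6 still applies. The only divergent state is $z_0$, so the FSA is SPD by (vi) and (iii).

By Proposition 3.6, there are $u$ and $i$ such that the memory state after $W_uV_{i,u_i}$ is conclusive with probability at most $(\log_3|E|)/N$. Some run produces this word and then stays on the self-loop forever. The estimator receives no further label, so it must be conclusive at that moment with probability at least $p$. Hence $\log_3|E|\ge pN$. ∎

**Remark 2.** This gap does not depend on allowing slow estimators. Without the loop, $\mathcal A_N$ has a valid estimator with $O(N)$ states and wait $O(N)$. On each $W_u$ it stores $(i,u_i)$ for a random $i$, and it answers if the next label tests coordinate $i$. The loop takes away the chance to try again.

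### 3.4 Estimators for strong periodic D-detectability

For SPDD, neither cliques nor randomization lower the base 2 in the worst case. The rotating cycle below comes from the hardness proof of Balun and Masopust [5].

**Theorem 3.13.** For $n=2k+2$ with $k\ge1$, there is a label-deterministic SPDD FSA with $n$ states, three labels and $|T_{\rm spec}|=1$, satisfying Assumption 1, whose valid randomized estimators all have at least $\binom{2k}k=\Omega(2^n/\sqrt n)$ states.

*Proof.* Let $X=[1,2k]\cup\{y,y'\}$, $X_0=[1,k]\cup\{y'\}$ and $T_{\rm spec}=\{(1,y)\}$. The labels $a$ and $b$ act on $[1,2k]$ as generators of the symmetric group, and send $y$ and $y'$ to $y'$. The label $c$ rotates $[1,k+1]$ cyclically, and sends $y$ and $y'$ to $y$. Assumption 1 holds.

Every estimate contains at most $k$ numbered states, and it contains $y$ only directly after $c$. Among any $k+1$ consecutive labels $c$, one yields an estimate without state 1. So the FSA is SPDD.

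For each $k$-element set $Y\subset[1,2k]$, choose $w_Y\in\{a,b\}^*$ with $\mathcal M(w_Y)=Y\cup\{y'\}$. Choose also a memory state $e_Y$ reached on $w_Y$ with positive probability.

Suppose $e_Y=e_{Y'}$ for some $Y\ne Y'$. Some $v\in\{a,b\}^*$ maps $k+1$ elements of $Y\cup Y'$ onto $[1,k+1]$. By (1), every memory state reached from $e_Y$ on $vc^t$, with $t\ge1$, has both 1 and $y$ in its knowledge. The observation $w_Yvc^\omega$ is generated by a run through $y'$ and $y$. On this run, with positive probability, the estimator is inconclusive from the first $c$ onward. So in a valid estimator the memory states $e_Y$ are all distinct. ∎

## 4 Conclusion

The pair structures that verify SPD also reduce the memory needed to determine the state, but only to a definite limit. For deterministic estimators they lower the base from $2$ to exactly $3^{1/3}$. For recoverable divergence-free FSAs, randomization lowers the number of states to $\Theta(n^2)$, at the price in waiting time given in Remark 1. Divergence-freeness, which verification does not need, is essential for this second reduction. For SPDD the observer is already nearly optimal.

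We leave open the factor $\log\mu$ in Remark 1, the corresponding trade-off over a fixed alphabet, and the optimal deterministic base for two labels.
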